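# Load Balancing with No Communication: The Value of Entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ players holds an independent uniform input from $[0,1]$ and, without communicating, drops it into one of two bins of capacity $\delta$. The players win if neither bin overflows. We ask what they gain by sharing entanglement or, more generally, any *non-signalling* correlation. We determine both optimal winning probabilities up to a factor $1+o(1)$ as $n\to\infty$, uniformly in $\delta$, and show that they agree to this accuracy.

There is a critical capacity $c^*\approx0.160$ per player. If $\delta/n$ tends to a limit below $c^*$, where winning is exponentially unlikely, then entanglement beats every classical algorithm by a constant factor. If the limit is at least $c^*$, then a fixed split of the players into halves is asymptotically optimal even among non-signalling algorithms.

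We also study a variant in which a randomly placed, known fraction $p\in(0,1/3)$ of the inputs equal $2$ and the others equal $1$. There, the least root-mean-square difference between the loads is $\Theta(n^{1/2})$ classically and $\Theta(n^{1/4})$ with entanglement.

## 1 Introduction

Agents who pursue a common goal on the basis of private data pay a price for not seeing each other's data. Papadimitriou and Yannakakis [12] proposed measuring this price in a load balancing game, where three players with uniform inputs each choose one of two bins and try to avoid overflow. Georgiades, Mavronicolas and Spirakis [6] extended the game to $n$ players and capacity $\delta$. For the case of no communication, they gave inclusion-exclusion formulas for the winning probabilities of oblivious and of threshold algorithms.

In both papers, "no communication" means that each output is a function, possibly randomized, of the local input. The absence of communication forces less than this. Players may measure a shared entangled state, and in principle they could use any correlation through which no message can be sent. In this work, we ask for the best winning probability when *communication is the only thing forbidden*.

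Entanglement is known to help in some routing tasks. The closest work is by Ferreira da Silva and Wehner [5], who certify numerically an advantage for two routers with private job sizes; see also [1]. For many parties, spin-squeezed states [9] violate Bell inequalities built from one- and two-body correlators [3,11,13,14]. Our entangled algorithms take the use of such states from this literature, and the angles in Lemma 1 have the arctangent form found by Wagner et al. [14]. These inequalities concern first and second moments, which cannot give sharp upper bounds on the probability of a rare event. Nor do de Finetti theorems for non-signalling correlations [2] suffice, since they describe only a few players at a time.

Our starting point is an elementary identity. For a non-signalling algorithm, adding a mean-zero function of the local input to each factor does not change the expectation of a product of local factors (Lemma 2). We apply it once before and once after taking absolute values. This shows that, after conditioning on a few players, the characteristic function of the loads obeys a Gaussian bound, although the outputs may be strongly dependent (Theorem 1). Conditioning on a few players is a device from de Finetti arguments [2], and passing from characteristic functions to anti-concentration is Esseen's method [4].

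Our benchmark is the *split*, which sends a fixed half of the players to each bin. (It can beat the fair coins of [6, Theorem 2], as $n=2$, $\delta=1$ shows; the argument there considers only solutions that treat all players alike.) Our main result is that, as $n\to\infty$ and uniformly in $\delta$, the best non-signalling algorithm improves on the split by a factor $g(\delta/n)+o(1)$, where $g$ is given by a one-player variational problem. Entangled players achieve the same factor with one qubit each (Theorems 2 and 3).

We next compare with classical algorithms. When $\delta/n$ converges, entanglement gives an asymptotic advantage exactly if the limit is below a constant $c^*\approx0.160$ (Theorem 4). This constant is the capacity at which size-biasing the exponentially tilted input law leaves its variance unchanged.

For uniform inputs the advantage is a bounded factor on a small probability. With two input sizes and a known total it can be far larger: for suitable capacities, entangled players win with probability tending to one and classical players with probability tending to zero (Theorem 5).

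All our results are asymptotic in $n$. We do not determine how fast the losing probability decays when it tends to zero, or what non-signalling players can do in the two-size variant.

## 2 Framework and Preliminaries

The letter $C$ denotes positive constants that do not depend on $n$, $\delta$ or the algorithm. They may depend on parameters that have been declared fixed. We write $\mathsf X_j,\mathsf Y_j,\mathsf Z_j$ for the Pauli matrices on qubit $j$, and $\langle\cdot\rangle$ for expectation in a quantum state.

### 2.1 Model and Problem Definition

Player $j$ receives $x_j$ and outputs $s_j\in\{+1,-1\}$. The *loads* are $S_\pm=\sum_{j:s_j=\pm1}x_j$. Put $T=S_++S_-$ and $D=S_+-S_-$. The players *win* if both loads are at most $\delta$, that is, if $T+|D|\le2\delta$.

An *algorithm* $\mathcal A$ assigns, measurably, a distribution of output vectors to each input vector. Its winning probability on independent uniform inputs from $[0,1]$ is $\omega(\mathcal A)$. The algorithm is

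- *classical* if each $s_j$ is a function of $x_j$ and of shared randomness;
- *entangled* if the players share a finite-dimensional quantum state, and $s_j$ is the outcome of a $\pm1$-valued observable, depending on $x_j$, on the $j$th part;
- *non-signalling* if, for each $j$, the joint distribution of the outputs other than $s_j$ does not depend on $x_j$.

The *split* sets $s_j=+1$ exactly for $j\le n/2$. Let $\omega_{\rm S}$ be its winning probability, and let $\omega_{\rm C},\omega_{\rm E},\omega_{\rm NS}$ be the suprema over the three classes. Then $\omega_{\rm S}\le\omega_{\rm C}\le\omega_{\rm E}\le\omega_{\rm NS}$.

### 2.2 Analytic Preliminaries

The density proportional to $e^{-\lambda y}$ on $[0,1]$ has mean $m(\lambda)=1/\lambda-1/(e^\lambda-1)$, with $m(0)=1/2$. For $0<c\le1/4$, choose $\lambda\ge0$ with $m(\lambda)=2c$, and let $\mu_c$ be the law of $x=y/(2c)$. Thus $\mu_c$ has mean one and density proportional to $e^{-\eta x}$ on $[0,1/(2c)]$, where
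$$\eta=2c\lambda=1-\lambda/(e^\lambda-1)\le1 .$$
Let $\mu_0$ be the exponential law of mean one. These densities depend continuously on $c\in[0,1/4]$, in the sense of almost everywhere convergence. They are at most $Ce^{-x/C}$, and at least $1/C$ on $[0,2]$.

For $x\sim\mu_c$, put $\sigma^2=\operatorname{Var}x$ and $z=(x-1)/\sigma$. Call a measurable $\theta:[0,\infty)\to[-\pi/2,\pi/2]$ *balanced* if $\mathbf E[x\sin\theta(x)]=0$. Define
$$\Lambda(c)=\sup_{\theta\text{ balanced}}\Big\{(\mathbf E[x\cos\theta])^2+(\mathbf E[xz\sin\theta])^2\Big\},\qquad v(c)=\mathbf Ex^2-\Lambda(c),\qquad g(c)=\frac{\sigma}{\sqrt{v(c)}},\tag{1}$$
and set $g(c)=1$ for $c>1/4$. The choice $\theta=0$ shows that $\Lambda\ge1$, so $g\ge1$.

**Proposition 1.** *The function $v$ is continuous and positive on $[0,1/4]$. The equation $(\log m)''(\lambda)=0$ has exactly one positive root $\lambda^*$. With $c^*=m(\lambda^*)/2$, we have $g(c)>1$ if and only if $c<c^*$.*

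Numerically, $\lambda^*\approx2.35$, $c^*\approx0.160$ and $g(0)\approx1.13$. No proof uses these values.

*Proof.* Let $\theta$ be balanced for $\mu_c$. For $c'$ near $c$, the value $\varepsilon$ of $\mathbf E[x\sin\theta]$ under $\mu_{c'}$ is small, uniformly in $\theta$. Replacing $\sin\theta$ by $(\sin\theta-\varepsilon)/(1+|\varepsilon|)$ restores balance, and changes $\sin\theta$ and $\cos\theta$ by $O(\sqrt{|\varepsilon|})$. Hence $\Lambda$ and $v$ are continuous.

For $a=\mathbf E[x\cos\theta]$ and $b=\mathbf E[xz\sin\theta]$,
$$\mathbf Ex^2-a^2-b^2=\mathbf E\big[(x\cos\theta-a)^2+(x\sin\theta-bz)^2\big]\ge\mathbf E\big(x-\sqrt{a^2+b^2z^2}\big)^2 .$$
The polynomials $x^2$ and $a^2+b^2z^2$ are never identical, and $(a,b)$ is bounded. So $v>0$.

Let $\mathbf E'$ refer to the size-biased law $x\,d\mu_c(x)$, and let $\tau^2$ be its variance. Balance means $\mathbf E'\sin\theta=0$. By Cauchy–Schwarz, the expression maximized in (1) is at most
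$$\mathbf E'\cos^2\theta+(\tau^2/\sigma^2)\,\mathbf E'\sin^2\theta .$$
So $\Lambda=1$ if $\tau\le\sigma$. If $\tau>\sigma$, there is a bounded $f$ with $\mathbf E'f=0$, $\mathbf E'f^2=1$ and $\mathbf E'[zf]>1$. For small $\varepsilon$, the choice $\sin\theta=\varepsilon f$ gives the value $1+\varepsilon^2((\mathbf E'[zf])^2-1)+O(\varepsilon^4)>1$. Thus $g>1$ exactly when $\tau>\sigma$.

The pair $(\tau^2,\sigma^2)$ equals $(2,1)$ at $c=0$ and $(2/9,1/3)$ at $c=1/4$. In between, the two variances before rescaling are the second derivatives of $\log\int_0^1ye^{-\lambda y}dy$ and $\log\int_0^1e^{-\lambda y}dy$. So $\tau^2-\sigma^2$ has the sign of $(\log m)''$. Writing $E=e^\lambda$, this is the sign of
$$\begin{aligned}F(\lambda)&=\lambda^4(E-1)^4(mm''-m'^2)\\&=(E-1)^4-2\lambda(E-1)^3+2\lambda^2E(E-1)^2-\lambda^3E(E^2-1)+\lambda^4E .\end{aligned}$$
Expanding gives $F=\sum_{k\ge8}F_k\lambda^k/k!$, where
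$$F_k=4^k-3^{k-3}(k^3-9k^2+26k+108)-2^k(k^2-4k-6)+\big[k(k-1)(k-2)^2+2k^2-8k-4\big].$$
For $k=8,\dots,13$ these are $-280,\ -3528,\ -24360,\ -114840,\ -347952,\ -34320$. For $k\ge14$ the bracket is positive. The two subtracted terms, divided by $4^k$, are then decreasing in $k$, and at $k=14$ they are below $0.96$ and $0.01$. So $F_k>0$ for $k\ge14$. Consequently $F(\lambda)/\lambda^{13}$ increases strictly from $-\infty$ to $+\infty$. Since $m$ is decreasing, the claim follows. ∎

The next lemma supplies the weights used in our upper bounds. Fix $B=1+\max_c(\mathbf Ex^2)^{1/2}$.

**Lemma 1.** *For every $c\in[0,1/4]$ and $|b|\le B$, there are $a\in[1/C,1]$ and $e_0\in[-C,C]$ such that the functions*
$$\ell=bz-e_0,\qquad\rho=\sqrt{a^2+\ell^2},\qquad w=x/\rho$$
*satisfy $\mathbf Ew=1$ and $\mathbf E[w\ell]=0$. Moreover, $K=\mathbf E[w(\rho^2+\ell^2)]$ satisfies $K-b^2\le\Lambda(c)$.*

*Proof.* For $0<a\le1$, let $e_0$ minimize $\mathbf E[x\rho]$, which is strictly convex in $e_0$. The minimizer is continuous in $a$ and satisfies $\mathbf E[w\ell]=0$. Comparison with $e_0=0$ gives $|e_0|\le C$.

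At $a=1$ we have $\mathbf Ew\le1$. By the intermediate value theorem, it suffices to find one $a>0$ at which $\mathbf Ew\ge1$ for all $b$ and $c$. If there is none, take a sequence with $a\to0$ and $\mathbf Ew<1$ along which $b,c,e_0$ converge. In the limit, Fatou's lemma gives $\mathbf E[x/|\ell|]\le1$. So the affine function $\ell$ has no zero in the interior of the support. But dominated convergence then gives $\mathbf E[x\operatorname{sign}\ell]=0$, a contradiction.

Finally, $\theta=\arctan(\ell/a)$ is balanced, and $\mathbf E[x\cos\theta]=a$. Put $b'=\mathbf E[xz\sin\theta]=\mathbf E[wz\ell]$. Then $\mathbf E[w\ell^2]=bb'$, so
$$K-b^2=a^2+2bb'-b^2\le a^2+b'^2\le\Lambda .\qquad∎$$

### 2.3 Probabilistic Lemmas

From here to the end of Section 4, $\mathbf E$ and $\mathbf{Pr}$ refer to independent inputs with law $\mu_c$. Put
$$U=\sum_jz_j,\qquad\varphi(\alpha,t)=\mathbf Ee^{i(\alpha U+tD)},\qquad r=\sqrt{\alpha^2+t^2},\qquad\beta_\pm=\alpha/\sigma\pm t .$$

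An event is *rare* if its probability is at most $C\exp(-n^{0.1}/C)$. It is rare that some input exceeds $n^{0.1}$. Truncation and Hoeffding's inequality [8] therefore give the following fact. An average of at least $n^{0.9}$ independent terms, the $j$th bounded by $C(1+x_j)^2$, is within $Cn^{-0.1}$ of its mean outside a rare event. The same holds for independent groups of bounded size, and for sampling without replacement.

**Lemma 2.** *Let $f(x,s)$ and $h(x)$ be complex functions of polynomial growth, with $\mathbf Eh=0$. For every non-signalling algorithm,*
$$\mathbf E\prod_jf(x_j,s_j)=\mathbf E\prod_j\big(f(x_j,s_j)+h(x_j)\big).$$

*Proof.* The input $x_j$ is independent of the family $(x_k,s_k)_{k\ne j}$. So $h$ can be added to one factor at a time. ∎

**Lemma 3.** *Fix $A$. For a non-signalling algorithm in which $\min(S_+,S_-)<n/4$ is rare, $|\varphi(\alpha,t)|=O(n^{-2})$ whenever $n^{-0.49}\le r\le A$.*

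*Proof.* Let $\varepsilon=n^{0.01}/(nr^2)\le n^{-0.01}$. Let $u(x)$ equal $1/2$ for $x\le\varepsilon$, and a constant for $x>\varepsilon$, chosen so that $\mathbf Eu=1$. For $x>\varepsilon$, the constant $\gamma=1-1/u$ lies in $[\varepsilon/C,C\varepsilon]$. With $f(x,s)=1-\cos\beta_sx$,
$$|e^{i\beta_sx}+u-1|=\sqrt{u^2-2(u-1)f}\le u-(1-1/u)f .$$
Apply Lemma 2 with $h=u-1$, take absolute values, and apply it again with $h=1-u$. This gives
$$|\varphi|\le\mathbf E\prod_j\big(1-(1-1/u(x_j))f(x_j,s_j)\big).$$
Each factor is nonnegative and at most $\exp(-\gamma f+Cr^2\varepsilon^2)$. Since $nr^2\varepsilon^2\le1$, we obtain
$$|\varphi|\le C\,\mathbf E\exp\Big(-\gamma\sum_jf(x_j,s_j)\Big).$$

Choose a sign $s$ with $|\beta_s|\ge r/C$. Outside a rare event, $S_s\ge n/4$ and $\sum x_j^2\le Cn$. By Cauchy–Schwarz, at least $n/C_1$ players then output $s$, for a constant $C_1$.

The set where $1-\cos\beta_sx<\epsilon_1r^2$ lies within distance $C\sqrt{\epsilon_1}$ of a lattice of spacing at least $1/C$. So its probability is at most $C\sqrt{\epsilon_1}$. For a small constant $\epsilon_1$, it is therefore rare that this set contains more than $n/(2C_1)$ inputs. Outside a rare event, we conclude that $\gamma\sum_jf\ge\varepsilon nr^2/C=n^{0.01}/C$. ∎

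We now relate $\varphi$ to the winning probability. To prove a statement uniformly in $\delta$, it suffices to treat sequences $\delta=\delta_n$ for which $(4\delta-n)/\sqrt n$ has a limit $\kappa\in[-\infty,\infty]$. Call the capacity *scarce* if $\kappa=-\infty$, *central* if $\kappa$ is finite, and *ample* if $\kappa=+\infty$.

For scarce capacity take $c=\delta/n$. Since $\eta\ge(1/4-c)/C$, we have $\eta\sqrt n\to\infty$. Divide the inputs by $2c$, so that the capacity becomes $n/2$, and change their law to $\mu_c$. With $H(y)=e^{-y}\mathbf 1_{y\ge0}$ and $y_\pm=\eta(n/2-S_\pm)$, this gives
$$\omega(\mathcal A)=W\,\mathbf E[H(y_+)H(y_-)],\qquad W=\big(e^\eta(1-e^{-\lambda})/\lambda\big)^n .\tag{2}$$
Put $P=W/(\pi\eta^2\sigma n)$. A rare event contributes $o(P)$ to (2).

By a result of Graham and Vaaler [7], for every $\varepsilon>0$ there are continuous integrable functions $G^-\le H\le G^+$ with compactly supported Fourier transforms and $\int(G^+-G^-)\le\varepsilon$. For any continuous integrable $G_1,G_2$ with compactly supported transforms, Fourier inversion gives
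$$\mathbf E[G_1(y_+)G_2(y_-)]=\frac1{2\pi^2\eta^2\sigma}\iint\widehat G_1(-\beta_+/\eta)\,\widehat G_2(-\beta_-/\eta)\,\varphi(\alpha,t)\,d\alpha\,dt,\tag{3}$$
where $\widehat G(\xi)=\int G(y)e^{-i\xi y}dy$. Since $\eta\le1$, the integrand vanishes outside a disc $r\le A$ that depends only on $G_1$ and $G_2$.

**Lemma 4.** *Let the capacity be scarce, and consider a non-signalling algorithm whose players form mutually independent groups of bounded size. Put $b=\mathbf E[UD]/n$ and $u=\operatorname{Var}(D)/n-b^2$. If $u\ge1/C$ and $|\mathbf ED|\le Cn^{0.9}$, then*
$$\omega(\mathcal A)\le(1+o(1))\,P/\sqrt u ,$$
*with equality if $\mathbf ED=O(1)$. In particular, $\omega_{\rm S}=(1+o(1))P/\sigma$.*

*Proof.* For $r\le n^{-0.49}$, Taylor expansion in each group gives
$$\varphi=\exp\Big(it\,\mathbf ED-\frac n2\big((\alpha+bt)^2+ut^2\big)+O(nr^3)\Big).$$
Lemma 3 covers larger $r$. The Gaussian has integral $2\pi/(n\sqrt u)$. Since $|\widehat{G^+}|\le1+\varepsilon$, the upper bound follows from (2) and (3) on letting $\varepsilon\to0$.

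Suppose $\mathbf ED=O(1)$, and rescale $(\alpha,t)$ by $\sqrt n$. Because $\eta\sqrt n\to\infty$, dominated convergence shows that (3) equals $(\int G_1\int G_2+o(1))P/(W\sqrt u)$. With $\Delta=G^+-G^-$, we have
$$H\otimes H\ge G^+\otimes G^+-\Delta\otimes G^+-G^+\otimes\Delta ,$$
which gives the matching lower bound. For the split, $u=\sigma^2+o(1)$. ∎

## 3 Non-signalling Algorithms

### 3.1 The Characteristic Function

For $|b|\le B$, call a non-signalling algorithm on $n$ players *$b$-regular* if, outside a rare event,
$$\Big|\frac1n\sum_js_jx_j\Big|\le Cn^{-0.1}\qquad\text{and}\qquad\Big|\frac1n\sum_js_jx_jz_j-b\Big|\le Cn^{-0.1}.$$

Averaging an algorithm over all relabellings of the players preserves both the non-signalling property and the winning probability. So we may assume that the pairs $(x_j,s_j)$ are exchangeable. Call the first $\lceil n^{0.9}\rceil$ players *witnesses*. Given the witnesses' inputs and outputs, the other $N=n-o(n)$ players still have independent inputs with law $\mu_c$, and they follow a non-signalling algorithm. We call it the *residual* algorithm.

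**Lemma 5.** *Suppose that the rescaled capacity is $n/2+O(\sqrt n)$. It is rare that the players win while the residual algorithm is not $b$-regular for any $b$.*

*Proof.* Let $d$ and $b$ be the averages of $sx$ and $sxz$ over the witnesses. Given the multiset of all $n$ pairs, the witnesses form a sample without replacement. So the following hold outside a rare event $\mathcal R$:

- the corresponding averages over all players, and over the residual players, are within $Cn^{-0.1}$ of $d$ and $b$;
- $|b|\le B$ and $|T-n|\le Cn^{0.9}$.

A win outside $\mathcal R$ forces $|D|\le Cn^{0.9}$, and hence $|d|\le Cn^{-0.1}$. By Markov's inequality, the conditional probability of $\mathcal R$ given the witnesses exceeds $\mathbf{Pr}(\mathcal R)^{1/2}$ with probability at most $\mathbf{Pr}(\mathcal R)^{1/2}$. Whenever it does not, and $d$ and $b$ obey the stated bounds, the residual algorithm is $b$-regular. ∎

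**Theorem 1.** *Consider a $b$-regular algorithm on $n$ players. With $K$ from Lemma 1, put $v_b=\mathbf Ex^2-K+b^2$, so that $v_b\ge v(c)$. Let $\Gamma(\alpha,t)=(\alpha+bt)^2+v_bt^2$. The following hold uniformly over such algorithms.*

(a) *For $r\le n^{-0.49}$, we have $|\varphi(\alpha,t)|\le(1+o(1))e^{-n\Gamma(\alpha,t)/2}+O(n^{-2})$.*

(b) *If $c=1/4$, there is a real random variable $Y$, depending on the algorithm, such that for each fixed $(\alpha,t)$,*
$$\varphi(\alpha/\sqrt n,t/\sqrt n)=e^{-\Gamma(\alpha,t)/2}\,\mathbf Ee^{itY}+o(1).$$

*Proof.* Take $\ell,\rho,w$ from Lemma 1; each is $O(1+x)$. One player contributes to $\varphi$ the factor
$$e^{i\alpha z}\cos tx+is\,e^{i\alpha z}\sin tx .$$
The first term does not involve $s$, and its mean is $\bar u=1-\frac12(\alpha^2+t^2\mathbf Ex^2)+O(r^3)$. By Lemma 2, we may replace it by $\bar uw(1-it\ell)$, which has the same mean. Thus
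$$\varphi=\mathbf E\prod_jw(x_j)\zeta(x_j,s_j),\qquad\zeta=\bar u(1-it\ell)+is\rho\,e^{i\alpha z}\frac{\sin tx}x .\tag{4}$$
Taylor's formula gives
$$\zeta=1+it(s\rho-\ell)-\tfrac12(\alpha^2+t^2\mathbf Ex^2)-\alpha t\,s\rho z+O(r^3(1+x)^3).\tag{5}$$
Hence $|\zeta|^2=1-Q+O(r^3(1+x)^6)$, where
$$Q=\alpha^2+t^2(\mathbf Ex^2-\rho^2-\ell^2)+2s\rho\,(\alpha tz+t^2\ell).$$

(a) We have $|\zeta|\le(1+|\zeta|^2)/2\le1-Q/2+Cr^3(1+x)^6$. Insert this bound in (4). Then use Lemma 2 again, to replace the part of each factor that does not involve $s$ by its mean. Since $w\rho=x$, we get $|\varphi|\le\mathbf E\prod_j(1-f(x_j,s_j))$, where
$$f=\tfrac12\big(\alpha^2+t^2(\mathbf Ex^2-K)\big)+sx(\alpha tz+t^2\ell)-C'r^3,\qquad|f|\le Cr^2(1+x)^2 .$$

Outside a rare event, all factors $1-f$ are positive, and regularity gives
$$\sum_jf(x_j,s_j)=\frac n2\big(\alpha^2+t^2(\mathbf Ex^2-K)+2\alpha tb+2t^2b^2\big)+O(n^{0.9}r^2+nr^3)=\frac n2\Gamma+o(1).$$
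There the product is at most $e^{-n\Gamma/2+o(1)}$. By independence of the inputs, its second moment is at most $e^{Cnr^2}\le\exp(Cn^{0.02})$. By Cauchy–Schwarz, the rare event contributes $O(n^{-2})$.

(b) The inputs are now bounded. Let $\mathbf E_w$ refer to the same algorithm run on independent inputs with law $w\,d\mu_c$. Then (4) reads $\varphi=\mathbf E_w\prod_j\zeta(x_j,s_j)$, and (5) gives $\log\zeta=it(s\rho-\ell)-Q/2+O(r^3)$. Therefore
$$\varphi(\alpha/\sqrt n,t/\sqrt n)=\mathbf E_w\exp\Big(itY-\frac1{2n}\sum_jQ(x_j,s_j)\Big)+o(1),\qquad Y=\frac1{\sqrt n}\sum_j\big(s_j\rho(x_j)-\ell(x_j)\big).$$

It remains to show that the average of $Q$ is $\Gamma+o(1)$ in probability under $\mathbf E_w$. The average of $\rho^2+\ell^2$ is $K+o(1)$ by the law of large numbers. Next, the joint distribution of two outputs depends only on the two corresponding inputs, and $w\rho=x$. So, for $h\in\{1,z\}$, the average of $s\rho h$ under $\mathbf E_w$ has the same first two moments, up to $O(1/n)$, as the average of $sxh$ under $\mathbf E$. By regularity and Chebyshev's inequality, the averages of $s\rho$ and $s\rho z$ are $o(1)$ and $b+o(1)$ in probability. Substituting these values in $Q$ gives $\Gamma$. ∎

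### 3.2 The Winning Probability

**Theorem 2.** *As $n\to\infty$, uniformly in $\delta>0$,*
$$\omega_{\rm NS}\le(1+o(1))\,g(\delta/n)\,\omega_{\rm S}.$$

*Proof.* For ample capacity, $\omega_{\rm S}\to1$ by Chebyshev's inequality, and there is nothing to prove.

Let the capacity be scarce. Condition on the witnesses in (2). By Lemma 5, we may assume that the residual algorithm is regular, at a cost of $o(P)$. Replace $H$ by $G^+$ and use (3). The witnesses' loads contribute only a phase, so the conditional expectation is at most
$$\frac{(1+\varepsilon)^2}{2\pi^2\eta^2\sigma}\iint_{r\le A}|\varphi(\alpha,t)|\,d\alpha\,dt,$$
where $\varphi$ belongs to the residual algorithm. Regularity implies the hypothesis of Lemma 3. By that lemma and Theorem 1(a), the integral is at most $(1+o(1))2\pi/(N\sqrt v)$. Letting $\varepsilon\to0$ gives $\omega_{\rm NS}\le(1+o(1))P/\sqrt v$. By Lemma 4, this is the claim.

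Let the capacity be central. Double the inputs, so that their law is $\mu_{1/4}$. By Proposition 1, $v(1/4)=\sigma^2$, and $g(\delta/n)=1$ for large $n$. With probability $1-o(1)$, the witnesses' total input is within $n^{0.46}$ of its mean. By Lemma 5, it suffices to consider witnesses for which this holds and the residual algorithm is $b$-regular.

Let $D_0$ be the witnesses' signed sum, and let $U,D$ refer to the residual players. A win requires
$$\sigma U/\sqrt N+|D+D_0|/\sqrt N\le\kappa+o(1).$$
Let $\xi,\xi'$ be independent standard normal variables, independent of the variable $Y$ of Theorem 1(b). By that theorem, the characteristic functions of
$$\frac{(U,\ D+D_0)}{\sqrt N}\qquad\text{and}\qquad\Big(\xi,\ b\xi+\sqrt{v_b}\,\xi'+Y+\frac{D_0}{\sqrt N}\Big)$$
differ by $o(1)$ pointwise. By Fourier inversion and dominated convergence, every smooth compactly supported function has the same expectation at the two vectors, up to $o(1)$.

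The winning region becomes bounded once $U/\sqrt N\ge-L$, and this fails with probability at most $L^{-2}$. So, for every fixed $\varepsilon>0$, the conditional winning probability is at most
$$\mathbf{Pr}\Big(\sigma\xi+\big|b\xi+\sqrt{v_b}\,\xi'+Y+D_0/\sqrt N\big|\le\kappa+\varepsilon\Big)+o(1).$$
Condition on $\xi$ and $Y$. Among intervals of a given length, the centered one has the largest Gaussian measure, and $v_b\ge\sigma^2$. Hence the last probability is at most $\mathbf{Pr}(\sigma\xi+\sigma|\xi'|\le\kappa+\varepsilon)$. By the central limit theorem, $\omega_{\rm S}$ tends to $\mathbf{Pr}(\sigma\xi+\sigma|\xi'|\le\kappa)>0$. Letting $\varepsilon\to0$ completes the proof. ∎

## 4 Entangled Algorithms

### 4.1 The Winning Probability

We use a standard kind of spin-squeezed state [9].

**Lemma 6.** *For every large even $q$, there is a permutation-invariant state $\Psi_q$ of $q$ qubits with*
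$$\langle\mathsf Z_j\rangle=0,\qquad\Big\langle\Big(\sum_j\mathsf Z_j\Big)^2\Big\rangle=O(\sqrt q),\qquad\langle\mathsf X_j\rangle=1-O(1/\sqrt q).$$

*Proof.* Let $|k\rangle$ be the normalized uniform superposition of the basis states with $\sum_j\mathsf Z_j=2k$. Put $J=\lceil q^{1/4}\rceil$ and $\Psi_q=\sum_k\gamma_k|k\rangle$, with $\gamma_k$ proportional to $\max(J-|k|,0)$. The first two claims are immediate. For $|k|\le J$,
$$\langle k+1|\textstyle\sum_j\mathsf X_j|k\rangle=\sqrt{(q/2-k)(q/2+k+1)}\ge q/2-J .$$
Also, $\sum_k\gamma_k\gamma_{k+1}=1-\frac12\sum_k(\gamma_{k+1}-\gamma_k)^2=1-O(J^{-2})$. Hence $\langle\sum_j\mathsf X_j\rangle\ge(q-2J)(1-O(J^{-2}))$, which gives the third claim. ∎

**Theorem 3.** *As $n\to\infty$, uniformly in $\delta>0$, both $\omega_{\rm E}$ and $\omega_{\rm NS}$ equal*
$$(1+o(1))\,g(\delta/n)\,\omega_{\rm S}.$$

*Proof.* By Theorem 2, we need only a lower bound on $\omega_{\rm E}$. For central and ample capacity the split provides it, so let the capacity be scarce.

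Fix a large even $q$. Choose a balanced $\theta$ for which $a=\mathbf E[x\cos\theta]$ and $b=\mathbf E[xz\sin\theta]$ satisfy $a^2+b^2\ge\Lambda-1/\sqrt q$. Divide the players into groups of $q$, each sharing its own copy of $\Psi_q$. The fewer than $q$ remaining players output $+1$. A player $j$ in a group measures
$$\cos\theta(x_j)\,\mathsf Z_j+\sin\theta(x_j)\,\mathsf X_j .$$

By balance, the mean of $x_j$ times this observable is $a\mathsf Z_j$. Hence, within one group, $\mathbf ED=0$ and
$$\mathbf ED^2=q\,\mathbf Ex^2+a^2\sum_{j\ne k}\langle\mathsf Z_j\mathsf Z_k\rangle=q(\mathbf Ex^2-a^2)+O(\sqrt q),$$
$$\mathbf E[UD]=b\sum_j\langle\mathsf X_j\rangle=qb+O(\sqrt q),$$
with absolute implied constants. So Lemma 4 applies with $u=v+O(1/\sqrt q)+o(1)$, and the winning probability is $(1+o(1))P/\sqrt u$. Let $n\to\infty$, and then $q\to\infty$. ∎

### 4.2 The Critical Capacity

**Theorem 4.** *Let $n\to\infty$ and $\delta/n\to c_0$.*

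(a) *If $c_0\ge c^*$, then $\omega_{\rm NS}/\omega_{\rm S}\to1$.*

(b) *If $0\le c_0<c^*$, then $\liminf\omega_{\rm E}/\omega_{\rm C}>1$. Entanglement within groups of a fixed size, depending on $c_0$, suffices for an advantage.*

*Proof.* Part (a) follows from Theorem 2 and Proposition 1.

For (b), it suffices to bound deterministic algorithms $s_j=s_j(x_j)$. Extend each $s_j$ arbitrarily to $[0,\infty)$. Put $d_j=\mathbf E[xs_j(x)]$, let $d$ be the average of the $d_j$, and let $b$ be the average of the $\mathbf E[xzs_j(x)]$. We claim that under $\mu_{c_0}$,
$$\frac1n\sum_jd_j^2+b^2\le\Lambda(c_0)-\gamma+C|d|\tag{6}$$
for some $\gamma>0$ depending only on $c_0$.

Since $\Lambda(c_0)>1$, we can fix $b_0>0$ with $1+b_0^2<\Lambda(c_0)$. As $|d_j|\le1$, the claim holds when $|b|\le b_0$. Otherwise, apply Lemma 1 to $b$. Under the law $w\,d\mu_{c_0}$, the function $s_j\rho-\ell$ has mean $d_j$. Let $V_j$ be its variance. Expanding the square and averaging over $j$ gives
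$$\frac1n\sum_jd_j^2+b^2=K-b^2+2e_0d-\frac1n\sum_jV_j .$$

Moreover, $V_j\ge\mathbf E[w(\rho-|\ell+d_j|)^2]$. This expectation is positive. Indeed, if it vanished, then $a^2=d_j^2+2d_j\ell$ would hold identically, which is impossible for $a>0$ and nonconstant $\ell$. The expectation is also continuous in $(a,b,e_0,d_j)$, and these parameters range over a compact set on which $a\ge1/C$ and $|b|\ge b_0$. So the $V_j$ are bounded below by a positive constant. Since $K-b^2\le\Lambda$, this proves (6).

By continuity of the densities, (6) holds under $\mu_{\delta/n}$ up to $o(1)$, uniformly over algorithms. If $|d|>Cn^{-0.1}$ for a large enough $C$, then a win is rare, and $\omega(\mathcal A)=o(P)$. Otherwise Lemma 4 applies with
$$u=\mathbf Ex^2-\frac1n\sum_jd_j^2-b^2\ge v+\gamma-o(1).$$
Thus $\omega_{\rm C}\le(1+o(1))P/\sqrt{v+\gamma}$. For a large fixed $q$, the algorithm of Theorem 3 exceeds this by a constant factor. ∎

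## 5 Inputs of Two Sizes

Fix a rational $p\in(0,1/3)$, and let $n$ be large and even, with $pn$ an integer. A uniformly random set of $pn$ players receive the input $2$, and the others receive $1$. The total $T=(1+p)n$ is now known. With capacity $(T+h)/2$, the players win exactly when $|D|\le h$.

**Theorem 5.** *For these inputs the following hold.*

(a) *Every classical algorithm satisfies $\mathbf{Pr}(|D|\le h)\le C(1+h)/\sqrt n$ for all $h\ge0$. The least classical value of $\mathbf ED^2$ is $\Theta(n)$.*

(b) *The infimum of $\mathbf ED^2$ over entangled algorithms is $\Theta(\sqrt n)$.*

*In particular, if $n^{1/4}\ll h\ll n^{1/2}$, then the optimal winning probability tends to one with entanglement and to zero without it.*

*Proof.* (a) We may assume that the algorithm is deterministic and that $h\le\sqrt n$. Each player has one of four types $(s(1),s(2))$. A player's mean contribution to $D$ is $(1-p)s(1)+2ps(2)$, which has absolute value between $1-3p$ and $2$. Also $\operatorname{Var}D=O(n)$.

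Put $\varepsilon=(1-3p)/10$. If all but $\varepsilon n$ players have the same type, then $|\mathbf ED|\ge n/C$, and Chebyshev's inequality gives $\mathbf{Pr}(|D|\le h)=O(1/n)$.

Otherwise, two types have at least $\varepsilon n/3$ players each. Condition on the inputs of all other players. With probability $1-O(1/n)$, the fraction of $2$'s left for these two types lies in $[p/2,2p]$. The number of $2$'s that go to the first type is then hypergeometric, with point probabilities $O(1/\sqrt n)$ by Stirling's formula. The four types have distinct integer values of $2s(2)-s(1)$, so $D$ is an affine function of this number with nonzero integer slope.

This proves the probability bound, which implies $\mathbf ED^2\ge n/C$. The split has $\mathbf ED^2=O(n)$.

(b) *Upper bound.* Put $y_j=x_j-1-p$, so that $\sum_jy_j=0$. Define $a,b>0$ by
$$b^2=\frac3{1-2p},\qquad a^2=1-p^2b^2=\frac{(1-3p)(1+p)}{1-2p}.$$
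Then $a^2+b^2y_j^2=x_j^2$ for both input values. So $(a\mathsf Z_j+by_j\mathsf X_j)/x_j$ is a $\pm1$-valued observable. Let player $j$ measure it on the shared state $\Psi_n$. Then $D$ is the outcome of $a\sum_j\mathsf Z_j+b\sum_jy_j\mathsf X_j$.

By Lemma 6, $\|\sum_j\mathsf Z_j\Psi_n\|^2=O(\sqrt n)$. Using permutation invariance, $\sum_jy_j=0$ and $(1-\mathsf X_1)(1-\mathsf X_2)\ge0$, we also have
$$\Big\|\sum_jy_j\mathsf X_j\Psi_n\Big\|^2=(1-\langle\mathsf X_1\mathsf X_2\rangle)\sum_jy_j^2\le2n(1-\langle\mathsf X_1\rangle)=O(\sqrt n).$$
So $\mathbf ED^2=O(\sqrt n)$, even for each fixed placement of the $2$'s.

*Lower bound.* By Jordan's lemma, two $\pm1$-valued observables are simultaneously block diagonal, with blocks of dimension at most two. As in [10], every entangled algorithm is therefore a mixture of algorithms in which player $j$ holds one qubit of a pure state $\Psi$, and measures real unit combinations $A_j,B_j$ of $\mathsf X_j,\mathsf Z_j$ on the inputs $1,2$. (A one-dimensional block is simulated by measuring $\pm\mathsf X_j$ on an eigenvector.) Consider one such algorithm and put $\mathcal E=1+\mathbf ED^2$. We may assume $\mathcal E\le\sqrt n$.

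Rotate each qubit so that $2B_j-A_j=b_j\mathsf X_j$ with $1\le b_j\le3$. Write
$$(1-p)A_j+2pB_j=a_j\mathsf Z_j+d_j\mathsf X_j,$$
and let $M$ be the sum of these operators. The triangle inequality, and the fact that $A_j$ and $B_j$ are unit combinations, give
$$a_j^2+d_j^2\ge(1-3p)^2,\qquad2d_jb_j+(1-2p)b_j^2=3 .\tag{7}$$
Now $D$ is the outcome of $M+\sum_jy_jb_j\mathsf X_j$. Averaging over the inputs,
$$\mathbf ED^2=\|M\Psi\|^2+\frac{p(1-p)}{n-1}\sum_{j<k}\big\langle(b_j\mathsf X_j-b_k\mathsf X_k)^2\big\rangle .\tag{8}$$

Each square in (8) is at least $(b_j-b_k)^2$, and by (7), $d_j$ is a Lipschitz function of $b_j$. So, with $d$ the average of the $d_j$, we have $\sum_j(d_j-d)^2\le C\mathcal E$. Together with (7), this gives
$$d^2+\frac1n\sum_ja_j^2\ge(1-3p)^2-o(1).\tag{9}$$

Let the operator $\nu$ count the qubits with $\mathsf X_j=-1$. A square in (8) is at least $4$ when its two signs differ. Hence $\langle\min(\nu,n-\nu)\rangle\le C\mathcal E$. The values of $\nu$ in $[n/3,2n/3]$ thus have total probability at most $C\mathcal E/n$. So two consecutive such values $k,k+1$ have total probability at most $C\mathcal E/n^2$.

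Let $\Pi$ project onto $\nu\le k$. Since $M$ changes $\nu$ by at most one and $\|M\|\le2n$, we get $\|[M,\Pi]\Psi\|^2\le C\mathcal E$. We may assume $\|\Pi\Psi\|^2\ge1/2$. Otherwise, conjugate every qubit by $\mathsf Z$; this exchanges $\nu$ with $n-\nu$, negates the $d_j$, and preserves (9). The state $\Psi'=\Pi\Psi/\|\Pi\Psi\|$, to which expectations now refer, satisfies
$$\|M\Psi'\|^2+\langle\nu\rangle\le C\mathcal E .$$

Let $L_j=|+\rangle\langle-|$ in the eigenbasis of $\mathsf X_j$, and let $L=\sum_jf_jL_j$ for any bounded real coefficients $f_j$. Cauchy–Schwarz gives $\|L\Psi'\|^2\le Cn\langle\nu\rangle$. Also, $LL^*-L^*L=\sum_jf_j^2\mathsf X_j$ has norm $O(n)$. Since $\mathsf Z_j$ and $\mathsf Y_j$ are fixed linear combinations of $L_j$ and $L_j^*$,
$$\Big\|\sum_jf_j\mathsf Z_j\Psi'\Big\|+\Big\|\sum_jf_j\mathsf Y_j\Psi'\Big\|\le C\sqrt{n\mathcal E}=o(n).\tag{10}$$

It follows that $\langle M\rangle=nd+o(n)$. As $|\langle M\rangle|\le C\sqrt{\mathcal E}$, we get $d=o(1)$, and then $\sum_ja_j^2\ge n/C$ by (9). Finally, put $V=\sum_ja_j\mathsf Y_j$, so that
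$$[M,V]=2i\sum_j(a_jd_j\mathsf Z_j-a_j^2\mathsf X_j).$$
By (10) and $\langle\nu\rangle=o(n)$,
$$n/C\le|\langle[M,V]\rangle|\le2\|M\Psi'\|\,\|V\Psi'\|\le C\mathcal E\sqrt n .$$
Thus $\mathcal E\ge\sqrt n/C$, which proves (b). The final assertion of the theorem follows from (a), (b) and Chebyshev's inequality. ∎
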